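# Counting function theorems for threshold networks with shortcuts and feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many patterns per weight a network of threshold units can store when it need not be layered. Let $W$ count the weights entering those units which are connected to at least one of the $n$ real inputs. We prove that every feedforward network implements at most $2\sum_{i=0}^{W}\binom{N-1}{i}$ dichotomies on some open set of $N$-tuples, so its capacity in the sense of Cover is at most $2W+2$. For $n=1$ this value is attained exactly by every acyclic wiring followed by a Boolean decoder. Cascade networks attain it asymptotically, uniformly in $n$. With feedback the ceiling rises to $3W+2$, and a fully connected network of $h\ge n$ units asymptotically stores three patterns per weight. In every dimension, feedback asymptotically halves the number of units needed to implement all dichotomies.

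## 1 Introduction

A single threshold unit stores two random patterns per weight [3]. Kowalczyk [7, 8] showed that layering cannot improve this figure. A multilayer perceptron with $n$ inputs and $h_1$ threshold units in its first hidden layer has Cover's capacity at most $2nh_1+2$, whatever the later layers are. The argument, which builds on [1, 10], places the points on a curve that no hyperplane crosses more than $n$ times.

This argument fails once a unit sees both the input and other units, as in the cascade architecture of [4]. Its hyperplane then moves with the states of the other units, and $h$ units can cut a line into $2^h$ pieces. Is the figure of two patterns per weight a property of threshold units, of layering, or of something in between? We have not found this question in the literature. The answer is that the bound holds for all networks without cycles and fails with feedback.

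| Architecture | All dichotomies | Half of the dichotomies |
|---|---|---|
| layered [7, 8] | $N\le nh_1+1$ | $N\le 2nh_1+2$ |
| any feedforward network | $N\le W+1$ | $N\le 2W+2$ |
| any network | $N\le 2W+1$ | $N\le 3W+2$ |

We prove the last two rows and show that all four leading constants are best possible.

The closest earlier results are Sontag's. He found that direct input-to-output connections double the classification power of threshold networks with one hidden layer [11]. He also proved that a wide class of models with $P$ parameters cannot shatter a dense set of tuples of more than $2P+1$ points [12]. Our results halve that bound for all feedforward threshold networks, and show that threshold networks with feedback reach two arbitrary labels per parameter. Layered threshold networks with roughly $\sqrt N$ units were constructed in [13, 9], but for well separated points and up to logarithmic factors. We make no separation assumption. Approximation rates and VC-dimension of threshold networks with shortcuts are studied in [6].

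## 2 Results

### 2.1 Assumptions and notation

Let $\theta(t)=1$ for $t\ge0$ and $\theta(t)=0$ otherwise. A *network* $F$ has $n$ real inputs, finitely many units and a fixed wiring. Unit $v$ is connected to $n_v$ inputs and to $m_v$ units, its *parents*. Its *potential* is
$$f_v(x,\sigma)=w_v\cdot x+b_v+\sum_k u_{vk}\sigma_k ,$$
where $\sigma$ is the binary vector of states and absent connections have weight zero.

The input is held fixed. The states evolve by $\sigma_v(\tau+1)=\theta(f_v(x,\sigma(\tau)))$ from an initial state independent of $x$. The network is *feedforward* if its wiring has no directed cycle. In that case the states settle at their usual values $\sigma_v(x)$, and we number the units so that parents come first.

Let $\vec x=(x_1,\dots,x_N)\in(\mathbf R^n)^N$ and $X=\{x_1,\dots,x_N\}$. A dichotomy $\delta:X\to\{0,1\}$ is *implementable* if, for some weights, biases and initial state, the output unit settles at $\delta(x)$ for every $x\in X$. The *counting function* $C_F(\vec x)$ is the number of implementable dichotomies.

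A unit with $n_v\ge1$ is called a *sensor*. We put
$$W=\sum_{v\ \text{sensor}}(n_v+m_v),\qquad C(N,D)=2\sum_{i=0}^{D}\binom{N-1}{i}.$$
Biases are not counted in $W$.

**Example 1.** A fully connected layered perceptron has $W=nh_1$. In the *cascade* of $h$ units, each unit sees all inputs and all earlier units, and the last unit is the output. Here $W=nh+\binom h2$. In the *complete network* of $h$ units, each unit sees all inputs and all units, and $W=h(n+h)$. In the last two cases $W$ counts every weight. $\square$

As in [7], points are drawn independently from a continuous density. A tuple is *generic* if its $nN$ coordinates are algebraically independent over $\mathbf Q$, which happens with probability 1. In a generic tuple, the hyperplane through a set $A$ of $n$ points contains no other point of $X$, and its normal $w$ makes $x\mapsto w\cdot x$ one-to-one on $X\setminus A$.

### 2.2 An open set of hard tuples

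**Theorem 1** *For every network $F$ and every $N$ there is an open set of $N$-tuples, of positive probability, on which*

*(i) $C_F(\vec x)\le C(N,W)$ if $F$ is feedforward;*

*(ii) $C_F(\vec x)\le 2^W\,C(N-W,W)$ for arbitrary $F$, provided $N>W$.*

Let $m=\max_v m_v$ and $K=(n+1)^2(m+2)!$. Write $x_j=(x_{j1},\dots,x_{jn})$ and $x_{j0}=1$. Let $U$ be the open set of tuples with positive coordinates such that
$$\frac{x_{j'i'}}{x_{j'i}}>K\,\frac{x_{ji'}}{x_{ji}}\qquad(0\le i<i'\le n,\quad j<j').\tag{1}$$
It contains the points $(t_j,t_j^2,\dots,t_j^n)$ with $t_j=(2K)^j$. This is the curve used in [7, 10], but the spacing of the points now matters.

**Lemma 2** *Let $\vec x\in U$, let $v$ be a unit with any weights, and let $\sigma^1,\dots,\sigma^N$ be arbitrary state vectors. Call $j<N$ new for $v$ if $\sigma^j$ and $\sigma^{j+1}$ agree on the parents of $v$, while*
$$\theta(f_v(x_j,\sigma^j))\ne\theta(f_v(x_{j+1},\sigma^{j+1})).$$
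*A sensor has at most $n_v+m_v$ new indices, and any other unit has none.*

**Proof.** The last claim is clear. For a sensor, raise the bias slightly so that none of the $N$ potentials is zero and no output changes. Write the $j$-th potential as $\sum_{i=0}^nT_{ji}$, where
$$T_{j0}=c_j=b_v+\sum_ku_{vk}\sigma^j_k,\qquad T_{ji}=w_{vi}x_{ji}\quad(i\ge1).$$
Among the terms with the same sign as the sum, let $T_{j,i(j)}$ be largest in absolute value. Then
$$|T_{ji}|\le(n+1)\,|T_{j,i(j)}|\qquad\text{for all }i.\tag{2}$$

Suppose that $j<j'$, and that either $c_j=c_{j'}$ or both $i(j)$ and $i(j')$ are non-zero. We claim that $i(j)\le i(j')$. Otherwise put $i=i(j')<i'=i(j)$. By (2), $|T_{ji'}/T_{ji}|\ge1/(n+1)$ and $|T_{j'i'}/T_{j'i}|\le n+1$. The coefficients of these two terms are the same at $j$ and $j'$, so this contradicts (1).

At a new index we have $c_j=c_{j+1}$ and the sign changes. Hence $i(j)<i(j+1)$. The non-zero values of $i(\cdot)$ form a non-decreasing sequence in a set of size $n_v$. So at most $n_v-1$ new indices have $i(j)\ne0$.

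Now let $j<j'$ be new indices with $i(j)=i(j')=0$. Then $i=i(j+1)\ge1$, so $j'\ge j+2$. By (1) and (2),
$$|c_{j'}|\ge\frac{|T_{j'i}|}{n+1}>\frac{K\,|T_{j+1,i}|}{n+1}\ge\frac{K\,|c_j|}{(n+1)^2}=(m+2)!\,|c_j|>0 .$$
Suppose there were $m_v+2$ such indices. The corresponding $c_j$ are the values of one linear form at $m_v+2$ vectors of $\{0,1\}^{m_v+1}$. By Cramer's rule they satisfy a non-trivial linear relation with integer coefficients of absolute value at most $(m+1)!$. The last non-zero term of this relation exceeds all the others together in absolute value, which is impossible. Thus the total number of new indices is at most $(n_v-1)+(m_v+1)$. $\square$

**Proof of Theorem 1.** Let $\delta$ be an implementable dichotomy of $\vec x\in U$. Call $j$ a *transition* if $\delta(x_j)\ne\delta(x_{j+1})$.

(i) Take $\sigma^j=\sigma(x_j)$. Each transition $j$ is new for the first unit whose states at $x_j$ and $x_{j+1}$ differ. So there are at most $W$ transitions, and exactly $C(N,W)$ dichotomies have this property.

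(ii) Let $J$ be a set of transitions, no two consecutive. For $j\in J$, let $\tau+1$ be the first time at which the states on inputs $x_j$ and $x_{j+1}$ differ. Take for both $\sigma^j$ and $\sigma^{j+1}$ the common state at time $\tau$. These choices are consistent because the pairs $\{j,j+1\}$ are disjoint. Each $j\in J$ is then new for some unit, so $|J|\le W$.

Encode the transitions as a string of $N-1$ bits. Read it from the left, skipping one bit after each 1 that is read. The ones read are pairwise non-consecutive, so there are at most $W$ of them. Hence at least $N-1-W$ bits are read, and the first $N-1-W$ of these contain at most $W$ ones. In an infinite random string, the bits read are independent and fair. Therefore
$$2^{-N}C_F(\vec x)\le2^{-(N-1-W)}\sum_{i=0}^W\binom{N-1-W}{i},$$
which is (ii).

Finally, $C_F$ is unchanged when all points undergo a map $x\mapsto\lambda x+a$ with $\lambda>0$. Such a map moves the tuples in a bounded open part of $U$ into a ball on which the density is positive. $\square$

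### 2.3 Feedforward networks attaining the bound

Let $G$ be any directed acyclic graph with $h$ vertices and $E$ edges, and let $q\ge0$. The network $F(G,q)$ has three parts:

- $h$ *workers*, connected to all inputs, and to each other according to $G$;
- $q$ *gates*, connected to all inputs and feeding every worker;
- a feedforward *decoder*, not connected to the inputs, which can compute any Boolean function of the workers and gates.

Thus $W=nh+E+q(n+h)$.

**Theorem 3** *For $F=F(G,q)$ and generic $\vec x$ we have $C_F(\vec x)\ge C(N,D)$, where*
$$D=h+E\quad\text{if }q=0,\qquad D=(n+1)h+\lceil(1-1/q)E\rceil\quad\text{if }q\ge1 .$$
*In particular, for $n=1$, $q=0$ and every $G$, the minimum of $C_F$ over generic tuples is exactly $C(N,W)$.*

The decoder may be large, and its weights do not enter $W$. In the next theorem every unit is counted.

**Theorem 4** *If $F$ is the cascade of $h+4\lceil\sqrt h\,\rceil$ units and $\vec x$ is generic, then $C_F(\vec x)\ge C\big(N,\,nh+\binom h2\big)$.*

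Both proofs use two lemmas. Call $S\subset X$ *free* if some labelling of $X\setminus S$ has all its $2^{|S|}$ extensions implementable. Such sets are also called strongly shattered. The reverse Sauer inequality [2] states that a family of dichotomies has at least as many members as it has free sets.

**Lemma 5** *Suppose that the implementable dichotomies are closed under complementation, and that every set of $D$ points in every generic tuple is free. Then $C_F(\vec x)\ge C(N,D)$ for generic $\vec x$.*

**Proof.** Smaller sets are also free, as we see by adding new generic points to both $S$ and $X$. By complementation, every subset of $\{x_1,\dots,x_{N-1}\}$ of size at most $D$ is free for the subfamily with $\delta(x_N)=0$. The same holds for $\delta(x_N)=1$. Apply the reverse Sauer inequality to both subfamilies. $\square$

Consider a feedforward system of sensors, each connected to all inputs, on a generic tuple. We choose their weights in order. Once the units before $v$ are fixed, call $S_v\subset X$ *admissible* if $|S_v|<n+\rho$, where $\rho$ is the rank of the vectors
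$$\phi(x)=\big(1,(\sigma_k(x))_{k\text{ parent of }v}\big),\qquad x\in S_v .$$
We say that $f_v$ *vanishes on* $S_v$ if $f_v(x,\sigma(x))=0$ for all $x\in S_v$.

**Lemma 6** *(i) A potential vanishing on an admissible set $S_v$ can be changed by an arbitrarily small amount so that it still vanishes there and*
$$f_v(x,\sigma)\ne0\quad\text{for all }x\in X\setminus S_v\text{ and all state vectors }\sigma.\tag{3}$$

*(ii) Suppose that the $S_v$ are disjoint and admissible, and that each $f_v$ vanishes on $S_v$ and satisfies (3). For $x\in S_v$, let $\sigma^0(x)$ and $\sigma^1(x)$ be the state vectors obtained by forcing unit $v$ to 0 and to 1. If a Boolean function $\psi$ distinguishes $\sigma^0(x)$ from $\sigma^1(x)$ for every $x\in S=\bigcup S_v$, then $S$ is free for the network with output $\psi(\sigma)$.*

**Proof.** Attach to the points $z$ of a set $Z\subset X$ integer vectors $\phi(z)$ of rank $\rho'$, where $|Z|\le n+\rho'$. Then the vectors $(z,\phi(z))$ are linearly independent. Indeed, they become independent if we replace $\rho'$ points with independent $\phi(z)$ by $0$, and the remaining points by distinct coordinate vectors. So some maximal minor is a non-zero integer polynomial in the coordinates, and it does not vanish on a generic tuple.

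(i) Apply this to $Z=S_v\cup\{x\}$, with the vector attached to $x$ taken from $\sigma$. Among the potentials vanishing on $S_v$, those with $f_v(x,\sigma)=0$ form a proper subspace. There are finitely many such subspaces to avoid.

(ii) Taking $Z=S_v$, we find a potential $f'_v$ with any prescribed values $\pm1$ on $S_v$. Replace each $f_v$ by $f_v+\epsilon f_v'$, with $\epsilon>0$ small. By (3), each unit $v$ responds as before to every state vector at every point outside $S_v$. So the points outside $S$ keep their states, while each $x\in S$ receives whichever of $\sigma^0(x)$ and $\sigma^1(x)$ we prescribe. $\square$

In the constructions below, part (i) is applied to each potential as soon as it is chosen. This preserves all the strict inequalities we use. Unused connections are regarded as absent, and gates have $S_v=\emptyset$.

**Proof of Theorem 3.** By Lemma 5 it suffices to show that a given set $S$ of $D$ points is free.

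*The case $q=0$.* Fix any vectors $w_v$ such that $w_v\cdot x$ is one-to-one on $S$. Let $o_v$ be the out-degree of $v$, so that $|S|=\sum_v(o_v+1)$. We maintain a *pool*, initially $S$, on which all workers chosen so far have negative potential.

At step $v$, remove from the pool the $o_v+1$ points with the largest values of $w_v\cdot x$. Call the lowest of them $z_v$. Name the others $y_{vl}$, one for each edge $v\to l$. Put
$$f_v(x,\sigma)=w_v\cdot(x-z_v)+\sum_{k\to v}u_{vk}\sigma_k .$$
Whatever the $u_{vk}$ are, this potential is positive at the points $y_{vl}$, zero at $z_v$, and negative on the remaining pool.

For each parent $k$ of $v$, the first worker which is on at $y_{kv}$ is $k$. Hence the matrix $(\sigma_{k'}(y_{kv}))$, indexed by the parents $k,k'$, is triangular with unit diagonal. Choose the $u_{vk}$ so that $f_v$ vanishes on
$$S_v=\{z_v\}\cup\{y_{kv}:k\to v\}.$$
Here $\rho=|S_v|$, so $S_v$ is admissible. These sets partition $S$.

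It remains to find $\psi$. For each $x\in S$, join $\sigma^0(x)$ and $\sigma^1(x)$ by an edge. If $x\in S_v$, the longest common prefix of the two ends is $(\sigma_1(x),\dots,\sigma_{v-1}(x))$. Different points have different prefixes, since the prefixes differ in length or in the position of the first 1.

Suppose the edges contained a cycle. Take an edge of the cycle with the shortest prefix, of length $v-1$. The first $v-1$ bits are constant around the cycle, and bit $v$ must change along a second edge. That edge has the same prefix, a contradiction. So the edges form a forest, and a proper two-colouring of it supplies $\psi$.

*The case $q\ge1$.* Colour the workers with $1,\dots,q$ so that at least $E'=\lceil(1-1/q)E\rceil$ edges join different colours. A random colouring shows that this is possible. Keep exactly $E'$ such edges.

Let the gates be parallel hyperplanes missing $X$, which cut space into slabs $0,\dots,q$. Place them so that slab 0 contains $h+E'$ points of $S$, and slab $g\ge1$ contains $n$ points of $S$ for each worker of colour $g$. Through its connections from the gates, each worker has an independently adjustable bias in each slab. (Huang [5] uses a similar gating device for sigmoidal networks.)

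Give each worker $v$ of colour $g$ its own set $A_v$ of $n$ points of $S$ in slab $g$. Let $w_v$ be normal to the hyperplane through $A_v$, and choose the remaining weights of $v$ as follows.

- In slab 0, carry out the previous construction with the vectors $w_v$.
- In slab $g$, choose the bias so that $f_v$ is zero on $A_v$ when the parents of $v$ in $G$ are off.
- In every other slab, make the bias so negative that $v$ is off whatever the other workers do.

Only workers of colour $g$ can be on in slab $g$, so $f_v$ does vanish on $A_v$. Adding $A_v$ to $S_v$ increases $|S_v|$ by $n$ and $\rho$ by 1, so the set remains admissible. Workers of one colour do not see each other, so forcing $v$ at a point of $A_v$ affects no other worker. The decoder reads the slab from the gates. It uses the two-colouring in slab 0 and the parity of the workers elsewhere. Lemma 6 applies. $\square$

**Proof of Theorem 4.** Put $s=\lceil\sqrt h\,\rceil$, $q=\lceil h/s\rceil+1\le s+1$ and $p=qs$. Then $h+s\le p<h+2s$. We use $q-1$ gates, followed by $q$ consecutive groups of $s$ workers, followed by $s+1$ further units. This makes at most $h+4s$ units.

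Since $p<2^{s+1}$, the last $s+1$ units can compute the binary digits of the number of active workers, starting with the most significant. The output is thus the parity of the workers, or its complement if we wish.

Let the gates cut a given set $S$ into slabs $1,\dots,q$, with $s(n+(g-1)s)$ points in slab $g$. This requires
$$|S|=np+\tfrac12p(p-s)\ge nh+\tbinom h2 .$$
The points of $S$ in each slab form a separate pool. A worker $v$ of group $g$ uses only the inputs, the gates and the workers of earlier groups. It is constructed as follows.

- Each worker $k$ of an earlier group has already removed $s$ points from pool $g$, at which it is the first active worker. Assign one of these, $y_{kv}$, to $v$. Also assign to $v$ a set $A_v$ of $n$ of the $sn$ remaining points, where all earlier groups are off. Different workers receive different points.
- Take $w_v$ normal to the hyperplane through $A_v$. By triangularity, choose the bias in slab $g$ and the $u_{vk}$ so that $f_v$ vanishes on $S_v=A_v\cup\{y_{kv}\}_k$. This set is admissible, since $\rho=(g-1)s+1$.
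- In each later slab, choose the bias so that $f_v$ is positive at exactly $s$ points of the current pool and negative at the others. Remove these $s$ points from that pool.
- In each earlier slab, switch $v$ off regardless of the other workers.

The sets $S_v$ partition $S$. Forcing $v$ at a point of $S_v$ affects no other worker, because only later groups see $v$ and they are off in its slab. So the parity changes, and Lemmas 6 and 5 finish the proof. $\square$

### 2.4 Networks with feedback

**Theorem 7** *For every $\eta\in(0,1)$ there is an $h_0$ with the following property. If $F$ is the complete network of $h\ge h_0$ units, $n$ is arbitrary and $\vec x$ is generic, then*

*(i) $C_F(\vec x)=2^N$ whenever $N\le(2-\eta)W$;*

*(ii) $C_F(\vec x)\ge(1-\eta)2^N$ whenever $n\le h$ and $N\le(3-\eta)W$.*

Feedback allows a weight to be consulted twice, with a small shift in between. A single weight can then isolate a point, which creates two transitions. The following lemma makes nearly all the weights available for this purpose.

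Fix vectors $w_v$, numbers $a_{vk}$ for $0\le v,k<p$, and $\epsilon>0$. A *query* is a triple $(v,k,e)$ with $e\in\{0,1\}$. Its *answer* on input $x$ is $\theta(w_v\cdot x-a_{vk}-e\epsilon)$. A *controller of size $L$* has a binary register with a fixed initial content, which includes the current query and an accept bit. The register is repeatedly updated, from its content and the answer, by a Boolean circuit with at most $L$ nodes.

**Lemma 8** *For any finite $X$ and any controller of size $L$, there is a network of $p+O(L^2)$ units whose output on $x\in X$ settles at 1 if the controller ever accepts, and stays at 0 otherwise.*

**Proof.** We use von Neumann's double line trick [14]. A bit $z$ is carried by two *rails* with states $z$ and $1-z$. Negation exchanges the rails, so only AND and OR units are needed. These are off when all their parents are off.

Arrange a ring of $O(L)$ layers, each of width $O(L)$. Layers 0 to 3 carry successive copies of the register, and layer 3 also carries the answer. The remaining layers evaluate the circuit and return the result to layer 0. Initially layer 0 holds the register and every other unit is off. One layer is then active at a time.

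Let $\lambda_i$ be the sum of the two rails of a bit in layer $i$. It equals 1 when that layer is active and 0 otherwise. For $0\le r<p$, let $H_0(r)$ be the sum of those rails in layer 0 which signal a disagreement between a binary digit of the field $k$ and the same digit of $r$. Define $H_1(r)$ likewise for layer 1 and the field $v$. Let $e_1$ be the rail carrying $e$ in layer 1.

Add $p$ memory units with states $\mu_r$ and potentials
$$w_r\cdot x-\sum_{l}a_{rl}\mu_l-\epsilon e_1+M\big(2\lambda_0+\lambda_1-1-2H_0(r)-H_1(r)\big).$$
Choose $M$ so large that a non-zero bracket decides the sign throughout $X$.

- When layer 0 is active, the bracket is 1 for $r=k$ and negative otherwise. At the next step only $\mu_k$ is on.
- Layer 1 is then active, and the bracket is 0 for $r=v$ and negative otherwise. At the next step, when layer 2 is active, $\sum_r\mu_r$ equals the answer.
- When any other layer is active, the bracket is $-1$.

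Give the answer rails of layer 3 the potentials $\lambda_2+\sum\mu_r-2$ and $\lambda_2-\sum\mu_r-1$. Since $\sum\mu_r\le1$ at all times, these rails fire only at the correct step. The output unit is the OR of itself and the rail carrying the accept bit in layer 0. $\square$

**Proof of Theorem 7.** Regard $(a_{vk})$ as a table with rows $v$. Fix an integer $0\le c<p$ and a bit $\delta_0$. Let $v(x)$ be the number of $k\in\{1,\dots,p-1\}$ with $w_0\cdot x\ge a_{0k}$. Put $\chi(x)=1$ if $w_v\cdot x=a_{vk}$ for some $v\ge1$ and $k\ge c$, and $\chi(x)=0$ otherwise. Consider
$$\Phi(x)=\delta_0+\chi(x)+\sum_{k<c}\theta\big(w_{v(x)}\cdot x-a_{v(x),k}\big)\pmod2.\tag{4}$$

For small $\epsilon$ and $x\in X$, the equality $w_v\cdot x=a_{vk}$ holds exactly when the queries $(v,k,0)$ and $(v,k,1)$ have different answers. So a controller computes $\Phi$ by looping through the table with a constant number of counters of $O(\log p)$ bits. Its size is $O(\log p)$. By Lemma 8 we may take $p=h-O(\log^2h)$, independently of $n$.

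A row $v\ge1$ can contribute to $\chi$ exactly any prescribed set $Z\subset X$ with
$$|Z|\le n+p-c-1.\tag{5}$$
To see this, pass a hyperplane through $\min(n,|Z|)$ points of $Z$, adding new generic points if there are fewer than $n$. Let $w_v$ be its normal. One entry marks the points on this hyperplane, and one further entry marks each remaining point of $Z$. Note that $w_v\cdot x$ is one-to-one on $X\setminus Z$. Unused entries are set above all values of $w_v\cdot x$ on $X$.

(i) Take $c=0$ and, following the idea of Baum [1], mark the smaller class of the dichotomy. By (5) this is possible for $N\le2(p-1)(n+p-1)$. This bound is $(2-o(1))W$ as $h\to\infty$, uniformly in $n$.

(ii) Take $\delta_0=0$ and $c=\lfloor(p+\min(n,p)-1)/2\rfloor$. By (5), each row $v\ge1$ can mark any set of at most $c$ points. Since $n\le h$, we have $2c=(1-o(1))(n+h)$. Use row 0 to divide $X$ into batches $X_1,\dots,X_{p-2}$ of nearly equal size, with $v(x)=v$ on $X_v$. For large $h$, each batch has at most $(6-\eta)c$ points.

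Let the labels be independent fair bits, and put $Z_0=\emptyset$. For $v=1,\dots,p-2$, first choose row $v$, by a fixed rule, to mark the set $Z_{v-1}$ obtained from the preceding batch. This fixes $w_v$. Order $X_v$ by increasing $w_v\cdot x$. The order depends only on the labels of earlier batches, so the labels of $X_v$ in this order are still independent and fair.

Scan these labels, padded at the end with further random bits, while keeping a *current value*, initially 0. Pass over labels equal to the current value. On meeting a different label at position $j$, inspect position $j+1$.

- If its label equals the current value, declare point $j$ an *exception*.
- Otherwise place a *cut* at point $j$ and reverse the current value.

In either case resume at position $j+2$. Let $Z_v$ be the set of exceptions in $X_v$. Store the values of $w_v\cdot x$ at the cuts in the first $c$ entries of row $v$. Finally, let row $p-1$ mark $Z_{p-2}$. If every batch has at most $c$ cuts and at most $c$ exceptions, then (4) reproduces all the labels.

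One round of the scan passes over one label on average and then consumes two more. It ends in a cut or an exception with equal probability. So the numbers of labels consumed from one cut to the next are independent and identically distributed, with mean 6. The same is true for exceptions.

If a batch has more than $c$ of either kind, then a sum of $c$ such variables is at most $(6-\eta)c$. By Chernoff's bound this has probability at most $2e^{-\gamma c}$, where $\gamma=\gamma(\eta)>0$. Since $c\ge(p-1)/2$, the total probability of failure is at most $2pe^{-\gamma c}$, which tends to 0. $\square$

## 3 Discussion

### 3.1 Estimates of Cover's capacity

Cover's capacity $Cap(F)$ is the largest $N$ for which $C_F(\vec x)\ge2^{N-1}$ with probability 1. Let $Mem(F)$ be the largest $N$ for which $C_F(\vec x)=2^N$ with probability 1. We have $C(N,D)\ge2^{N-1}$ exactly when $N\le2D+2$, and $C(N,D)=2^N$ exactly when $N\le D+1$. Theorems 1, 3, 4 and 7 therefore give the following.

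**Theorem 9** *(i) Every feedforward network satisfies*
$$Mem(F)\le W+1,\qquad Cap(F)\le2W+2 .$$
*Both are equalities for $F(G,0)$ when $n=1$. The cascade of $h$ units attains both within a factor $1-O(h^{-1/2})$, uniformly in $n$.*

*(ii) Every network satisfies*
$$Mem(F)\le2W+1,\qquad Cap(F)\le3W+2 .$$
*As $h\to\infty$, the complete network has $Mem(F)=(2-o(1))W$ uniformly in $n$, and $Cap(F)=(3-o(1))W$ uniformly in $n\le h$.*

Theorem 3 also shows that, in the presence of gates and a decoder, the shape of a feedforward wiring hardly matters. Suppose that both $h$ and the average fan-in $(nh+E)/h$ tend to infinity. Take $q=\lceil\sqrt{(nh+E)/(n+h)}\,\rceil$. The gates then account for $o(W)$ weights, and $Cap(F(G,q))=(2-o(1))W$ for every choice of $G$.

### 3.2 The number of units needed for memorisation

Any $h$ units have $W\le nh+\binom h2$ if the wiring is acyclic, and $W\le h(n+h)$ in general. Solving for $h$ in Theorem 9 gives:

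**Corollary 10** *Let $N/n\to\infty$ and $H=\sqrt{n^2+2N}-n$. The least number of threshold units in a network which implements all dichotomies of almost every $N$-tuple in $\mathbf R^n$ is $(1+o(1))H$ for feedforward networks, and $(\frac12+o(1))H$ when feedback is allowed.*

A layered network needs at least $(N-1)/n$ units for the same task, by Theorem 9(i).

### 3.3 A relation to general position

According to [7, Theorem 2], the counting function of a layered perceptron is constant on each connected component of the set of tuples in general position. This fails with shortcuts.

Take $n=1$, $N=2^h$ and $F=F(G,0)$, where $G$ is the complete acyclic graph on $h\ge3$ vertices. Near the tuple $(0,1,\dots,N-1)$ the workers can extract the binary digits of a point, so $C_F=2^N$. On $U$ we have $C_F\le C(N,h(h+1)/2)<2^N$. Both sets lie in the component of increasing tuples. This is why Lemma 2 needs a condition on the spacing of the points.

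### 3.4 Some open problems

For $n>h$, our results place the capacity of the complete network only between $(2-o(1))W$ and $3W+2$. The proof of Theorem 7 uses the input weights to mark exceptions, and exceptions account for only half of the stored data. It would be interesting to know the true constant when $n\gg h$.

For feedforward networks, we do not know whether $Cap(F(G,0))=2W+2$ holds for every $G$ when $n\ge2$, or whether the $O(\sqrt h)$ additional units in Theorem 4 are necessary.

## References

[1] E. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4:193–215, 1988.

[2] B. Bollobás and A.J. Radcliffe. Defect Sauer results. *Journal of Combinatorial Theory, Series A*, 72:189–208, 1995.

[3] T.M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Elec. Comp.*, EC-14:326–334, 1965.

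[4] S.E. Fahlman and C. Lebiere. The cascade-correlation learning architecture. In *Advances in Neural Information Processing Systems*, volume 2, 1990.

[5] G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. *IEEE Trans. Neural Networks*, 14:274–281, 2003.

[6] I. Kong, J. Chen, S. Langer, and J. Schmidt-Hieber. On the expressivity of deep Heaviside networks. Preprint, 2025.

[7] A. Kowalczyk. Counting function theorem for multi-layer networks. In *Advances in Neural Information Processing Systems*, volume 6, pages 375–382, 1994.

[8] A. Kowalczyk. Estimates of storage capacity of multilayer perceptron with threshold logic hidden units. *Neural Networks*, 10:1417–1433, 1997.

[9] S. Rajput, K. Sreenivasan, D. Papailiopoulos, and A. Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. arXiv:2106.07724, 2021.

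[10] A. Sakurai. n-h-1 networks store no less $n\cdot h+1$ examples but sometimes no more. In *Proceedings of IJCNN92*, pages III-936–III-941, 1992.

[11] E.D. Sontag. Remarks on interpolation and recognition using neural nets. In *Advances in Neural Information Processing Systems*, volume 3, pages 939–945, 1991.

[12] E.D. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 9:337–348, 1997.

[13] R. Vershynin. Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938, 2020.

[14] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, pages 43–98. Princeton University Press, 1956.
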